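# Online Hyperparameter Tuning Competes with Every Algorithm in Generalized Linear Contextual Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

The regret of a contextual bandit algorithm is sensitive to its exploration rate, and several methods tune this rate online. Their known guarantees are no better than that of the untuned algorithm. We show that tuning can achieve much more. We give a closed-form tuner, Self-Pricing Tuning (SPT), for UCB and Thompson Sampling in generalized linear bandits with IID arm sets. For every distribution of arm sets and every competing algorithm, SPT matches the competitor's regret up to polylogarithmic factors at almost every parameter. A finite-time version holds outside a small set of parameters, and SPT is nearly locally minimax at every parameter. These results need no gap, margin, diversity or smoothness condition, and they do not depend on the number of hyperparameters. On one instance SPT has regret $O(\log^2T)$, whereas every tuner that fixes the hyperparameters before seeing the current arms can be forced to have regret $\Omega(T^{1/3})$.

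## 1 Introduction

In a generalized linear bandit (GLB), an agent repeatedly picks one of several feature vectors and observes a reward whose mean depends on an unknown parameter (Filippi et al., 2010). The standard methods are Upper Confidence Bound (UCB) algorithms (Li et al., 2010; 2017) and Thompson Sampling (TS) (Agrawal and Goyal, 2013). Both have an exploration rate, and both attain $\tilde O(\sqrt T)$ regret over $T$ rounds when it takes its theoretical value.

That value often performs poorly, so it is natural to learn a better one during the run. Bouneffouf and Claeys (2020) and Ding et al. (2022) let a second bandit choose among finitely many candidates. Kang et al. (2024) introduced Continuous Dynamic Tuning (CDT), which searches a continuum, and argued that the right value changes with both the instance and the round.

The theory does not explain why such tuning should help. With $p$ hyperparameters, the bound for CDT is $\tilde O(T^{(p+2)/(p+3)})$, and it assumes that the reward is a piecewise stationary Lipschitz function of the hyperparameters. The general bound of Ding et al. is $\tilde O(T^{2/3})$. Both are weaker than the bound obtained without tuning.

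We ask how good a tuned algorithm can be. The usual benchmark is the best fixed hyperparameter. We show that one can compete with any algorithm at all, including one that knows the distribution of the arm sets. Our contributions are as follows.

1) We propose SPT, which sets a price for information from a running upper bound on its own regret. With $K$ arms in dimension $d$, it adds $O(Kd^2)$ operations per round.

2) We prove that SPT competes with every algorithm at almost every parameter, and with the local minimax regret at every parameter (Theorem 4.2). The proof identifies a quantity that determines the regret of an arbitrary instance up to factors polynomial in $d$ and $\log T$.

3) We prove that SPT improves polynomially in $T$ on CDT and its predecessors, and on the theoretical exploration rate (Theorems 5.1 and 5.2).

**Notations:** $\|x\|$ is the Euclidean norm, $\|x\|_V=\sqrt{x^\top Vx}$, and $a_+=\max\{a,0\}$. The letter $C$ denotes absolute constants, and $\tilde O$ hides logarithmic factors.

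## 2 Related Work

Tuning can be treated as model selection among black-box algorithms (Agarwal et al., 2017). In that setting a $\sqrt T$ overhead is unavoidable even when one candidate has logarithmic regret (Pacchiano et al., 2020). SPT avoids this overhead by reading the estimate and design matrix of the base algorithm. Sharma and Suggala (2025) show that no tuner matches the best UCB width with ratio one on every instance. Ben Yahmed et al. (2026) show that every fixed positive rate gives sublinear regret on smooth, strongly convex arm sets.

The closest results concern instance optimality in the sense of Graves and Lai (1997). Lattimore and Szepesvári (2017) showed that standard optimism can be arbitrarily far from optimal. Later algorithms attain the optimal constant in front of $\log T$ (Hao et al., 2020; Tirinzoni et al., 2020; Kirschner et al., 2021; Wagenmaker and Foster, 2023). These results are asymptotically sharper than ours where they apply. However, they need a positive gap, on which their lower-order terms depend. Without a gap, locally minimax results are known for special geometries such as ellipsoids (Zhang et al., 2025). The decision-estimation coefficient (Foster et al., 2021) covers general models but describes the worst case over a class. We know of no earlier algorithm that is near-optimal parameter by parameter for arbitrary distributions of arm sets.

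Several ingredients come from earlier work. Trading regret against information is the principle of information-directed sampling (Russo and Van Roy, 2018; Kirschner and Krause, 2018). Squared-width bonuses appear in Xu and Zeevi (2020) and O'Donoghue (2021), and computable regret certificates in Dann et al. (2019). Our complexity is a modulus in the spirit of Donoho and Liu (1991). Ma et al. (2026) also price information in units of regret, in order to bound the length of confidence intervals. Lower bounds valid at almost every parameter go back to Le Cam (1953) and Rissanen (1984). Ours uses an elementary variant of the fact that convex sets have small Gaussian perimeter (Ball, 1993).

## 3 Preliminaries

At round $t$ the player sees an arm set $\mathcal X_t$. These sets are IID from an unknown distribution $\mathcal D$ on nonempty compact subsets of the unit ball of $\mathbb R^d$, each with at most $K\le\infty$ arms. The player pulls $x_t\in\mathcal X_t$. The reward $y_t$ has density $\exp(yz-\Psi(z))$ with respect to a fixed measure, where $z=x_t^\top\theta$ and $\|\theta\|\le1$. The mean function $\mu=\Psi'$ satisfies $\mu'\le1$ on $\mathbb R$ and $\mu'\ge\kappa>0$ on $[-2,2]$. This covers logistic rewards and linear rewards with standard Gaussian noise. The horizon is $T\ge2$.

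An algorithm is any randomized rule that maps the history $\mathcal F_t$ before round $t$ and the set $\mathcal X_t$ to an arm. We write $\mathbb E_t=\mathbb E[\,\cdot\mid\mathcal F_t]$. For the current set $\mathcal X$ and an algorithm $\mathcal B$, define

$$h(\theta)=\max_{x\in\mathcal X}x^\top\theta,\qquad \Delta_\theta(x)=h(\theta)-x^\top\theta,\qquad R_T(\mathcal B,\theta)=\mathbb E_\theta\sum_{t=1}^T\Delta_\theta(x_t).$$

For $\|\theta\|\le2$, the usual regret measured through $\mu$ lies between $\kappa R_T$ and $R_T$. Our comparisons between algorithms therefore hold for it with an extra factor $1/\kappa$.

We use a standard regularized estimate. Set

$$\lambda=\kappa^{-2}(d+2)\log(1+T),\qquad \beta=2\sqrt\lambda,\qquad \Gamma=2d\log(1+T),$$

and let $V_t=\lambda I+\sum_{s<t}x_sx_s^\top$ and $w_t(x)=\|x\|_{V_t^{-1}}$. Let $\tilde\mu$ equal $\mu$ on $[-1,1]$ and continue with slope $\kappa$ outside. The estimate $\hat\theta_t$ is the unique solution of

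$$\kappa\lambda\hat\theta_t+\sum_{s<t}\big(\tilde\mu(x_s^\top\hat\theta_t)-y_s\big)x_s=0.$$

In the linear case this is ridge regression. With exploration rate $\alpha\ge0$, the two base algorithms pull

$$x_t(\alpha)\in\arg\max_{x\in\mathcal X_t}\ x^\top\hat\theta_t+\alpha w_t(x),\tag{UCB}$$

$$x_t(\alpha)\in\arg\max_{x\in\mathcal X_t}\ x^\top(\hat\theta_t+\alpha\xi_t),\qquad \xi_t\sim N(0,V_t^{-1}).\tag{TS}$$

One constant of $\mathcal D$ appears in our additive terms. Let $\mathcal N$ be the subspace on which $\mathbb E\max_{x\in\mathcal X}(x^\top v)^2$ vanishes, and put

$$\sigma=\min\Big\{\mathbb E\max_{x\in\mathcal X}(x^\top v)^2:\ v\perp\mathcal N,\ \|v\|=1\Big\},$$

with $\sigma=1$ if $\mathcal N=\mathbb R^d$. By compactness, $0<\sigma\le1$ for every $\mathcal D$. The algorithm does not use $\sigma$.

## 4 Main Results

We first describe the tuner and its guarantee. We then introduce the complexity measure on which the proof rests.

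### 4.1 Self-Pricing Tuning

Given a price $\gamma_t>0$, score a hyperparameter configuration $\alpha$ by

$$S_t(\alpha)=\mathbb E\big[\gamma_tw_t(x_t(\alpha))^2-\Delta_{\hat\theta_t}(x_t(\alpha))\ \big|\ \mathcal F_t,\mathcal X_t\big].$$

This is the value of the information gathered minus its estimated cost. For $\zeta\ge1$, call $\alpha$ *$\zeta$-efficient* if

$$S_t(\alpha)\ge\max_{x\in\mathcal X_t}\big[\gamma_tw_t(x)^2/\zeta-\Delta_{\hat\theta_t}(x)\big].\tag{1}$$

> **Algorithm 1: Self-Pricing Tuning (SPT)**
>
> Set $G_1=1$. For $t=1,\dots,T$:
>
> 1. Observe $\mathcal X_t$ and set $\gamma_t=G_t/(16\Gamma)$.
> 2. Choose a $\zeta$-efficient configuration $\alpha_t$.
> 3. Pull $x_t=x_t(\alpha_t)$ and observe $y_t$.
> 4. Set $G_{t+1}=G_t+U_t$, where
> $$U_t=\min\Big\{2,\ \max_{x\in\mathcal X_t}\big[(x-x_t)^\top\hat\theta_t+\beta w_t(x-x_t)\big]\Big\}.$$

The quantity $U_t$ bounds the regret of round $t$ over the confidence ellipsoid. The price thus keeps rising for as long as the player cannot certify its decisions.

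**Lemma 4.1.** *For UCB, let $x^\circ$ maximize $x^\top\hat\theta_t+\gamma_tw_t(x)^2$ over $\mathcal X_t$. Then*

$$\alpha_t=2\gamma_tw_t(x^\circ)$$

*is $1$-efficient. For TS, an explicit rate is $\zeta$-efficient with $\zeta=8\pi\min\{d,4\log(2K)\}$.*

If the base algorithm has further hyperparameters, step 2 may use any configuration that scores at least as well as the one in Lemma 4.1. For this reason, the number of hyperparameters does not enter our bounds.

### 4.2 Regret against Every Algorithm

Let $\omega=1$ if the arm set is the same in every round, and $\omega=\min\{d,2\log(72dKT)\}$ otherwise. Put

$$L=9\zeta\omega\beta^2\Gamma=O(\zeta\omega\kappa^{-2}d^2\log^2T).$$

**Theorem 4.2.** *Let $\mathcal D$ be arbitrary, let $\theta_0\in\mathbb R^d$, and let $\varrho,\delta\in(0,1]$. Let $\mathcal B$ be any algorithm, which may depend on all of these.*

*(i) (Most parameters.) For all $\theta$ in the unit ball outside a set of $N(\theta_0,\varrho^2I)$-measure at most $\delta$,*

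$$R_T(\mathrm{SPT},\theta)\le\frac{CLd\log^4T}{\delta^2}\Big(R_T(\mathcal B,\theta)+\frac1{\sigma\varrho^2}\Big).$$

*(ii) (Almost every parameter.) For Lebesgue-almost every $\theta$ in the unit ball and all sufficiently large $T$,*

$$R_T(\mathrm{SPT},\theta)\le C_{d,\kappa,\zeta}\,\log^9T\,\big(R_T(\mathcal B,\theta)+1/\sigma\big).$$

*If $\mathcal B$ takes the horizon as an input, this holds along the powers of two.*

*(iii) (Every parameter.) For every $\theta$ in the unit ball,*

$$R_T(\mathrm{SPT},\theta)\le CL\Big(\inf_{\mathcal B'}\ \sup_{\|\theta'-\theta\|\le\varrho}R_T(\mathcal B',\theta')+\frac1{\sigma\varrho^2}\Big).$$

Parts (i) and (ii) compare the two regrets at the same parameter, and $\mathcal B$ need not be consistent or stable. An exceptional set is unavoidable, since an algorithm with $\theta$ built in has zero regret at $\theta$.

Part (ii) holds simultaneously for any countable family of competitors, such as a base algorithm with all rational hyperparameter values. Applying (i) with $\delta/m$ covers a grid search over $m$ configurations, even if the winner is chosen separately for each $\theta$.

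### 4.3 The Complexity of an Instance

Let $j_\theta(v)=h(\theta+v)+h(\theta-v)-2h(\theta)\ge0$. Every arm $x$ satisfies

$$\Delta_{\theta+v}(x)+\Delta_{\theta-v}(x)=2\Delta_\theta(x)+j_\theta(v).\tag{2}$$

Averaging over $\mathcal X\sim\mathcal D$, define

$$J_\theta(v)=\mathbb E\,j_\theta(v),\qquad F_{\theta,r}(v)=\mathbb E\max_{x\in\mathcal X}\big[r(x^\top v)^2-\Delta_\theta(x)\big].$$

By (2), $J_\theta(v)$ measures the loss per round from confusing $\theta+v$ with $\theta-v$. The quantity $F_{\theta,r}(v)\ge0$ is the best profit per round when information about $v$ is worth $r$ and is paid for in regret.

**Definition 4.3.** For real $N>0$,

$$\mathsf C_N(\theta)=\inf\big\{r>0:\ J_\theta(v)\le F_{\theta,r}(v)+r/N\ \text{ for all }\|v\|\le6\sqrt d\big\}.$$

The defining inequality holds for every $r>\mathsf C_N(\theta)$, and $\mathsf C_N$ is nondecreasing in $N$.

**Theorem 4.4 (Upper bound).** *For every $\mathcal D$ and every $\|\theta\|\le1$,*

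$$R_T(\mathrm{SPT},\theta)\le64L\,\mathsf C_{T/L}(\theta)+10.$$

*With the UCB rate of Lemma 4.1, also $R_T(\mathrm{SPT},\theta)\le12\beta\sqrt{\Gamma T}+10$, even for adversarial arm sets.*

The second bound shows that tuning preserves the usual $\tilde O(d\sqrt T)$ guarantee.

**Theorem 4.5 (Lower bounds).** *Let $\mathcal B$ be any algorithm, and let $P^n_\theta$ be the law of its first $n$ rounds.*

*(a) If $\|\theta\|\le1$ and $4\le r<\mathsf C_T(\theta)$, there are $n\le T$ and $\theta'$ such that*

$$\|\theta'-\theta\|^2\le\frac4{\sigma r},\qquad \mathrm{KL}(P^n_\theta\|P^n_{\theta'})\le1,\qquad R_n(\mathcal B,\theta')\ge\frac r{120}.$$

*(b) Let $\varrho\in(0,1]$ and $M>0$. The parameters in the unit ball with*

$$\mathsf C_T(\theta)>M\Big(R_T(\mathcal B,\theta)+\frac1{\sigma\varrho^2}\Big)$$

*lie in a set of $N(\theta_0,\varrho^2I)$-measure at most $81\sqrt{d/M}\,\log_2^2(12T)$.*

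The idea behind (b) is geometric. Given the history, the parameters for which the algorithm has played well form a convex set. If the algorithm does much better than $\mathsf C_T(\theta)$, then $\theta$ lies in this set but is nearly indistinguishable from a point outside it. The posterior gives little mass to so thin a boundary layer.

The next proposition gives explicit rates, which SPT attains simultaneously. Let $x^*$ be an optimal arm of $\mathcal X$, and let $\mathrm{gap}(\mathcal X)=\inf_{x\ne x^*}\Delta_\theta(x)$.

**Proposition 4.6.** *For $\|\theta\|\le1$, the following bounds hold.*

| Condition | Bound on $\mathsf C_N(\theta)$ |
|---|---|
| None | $2\sqrt N$ |
| $\mathrm{gap}(\mathcal X)\ge\Delta$ almost surely | $8/\Delta$ |
| $\Pr(\mathrm{gap}(\mathcal X)<u)\le mu^a$ for all $u>0$ | $8(mN)^{1/(2+a)}$ |
| $J_\theta(v)\le m\lVert v\rVert^q$ for all $v$ | $(4/\sigma)\max\{1,(mN)^{2/(q+2)}\}$ |
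| $\Delta_\theta(x)\ge c\lVert x-x^*\rVert$ for all arms, with $0<c\le1$ | $4/(\sigma c^2)$ |

The last row gives regret $O(\log^2T)$ even when the gap is zero. The first row shows that the form of Theorem 4.4 is tight in $d$. Any bound $O(L\,\mathsf C_{T/L}+1)$ implies regret $O(\sqrt{LT})$, while the minimax regret on the unit ball is $\Omega(d\sqrt T)$ for $T\ge d^2$ (Lattimore and Szepesvári, 2020, Theorem 24.2). Every algorithm therefore needs $L=\Omega(d^2)$. Tuned UCB on fixed arm sets matches this up to logarithms.

## 5 Comparison with Existing Methods

In this section rewards are linear with standard Gaussian noise.

Call an algorithm *scale-free* if, given the history, its probability of choosing $z$ from $\{0,z\}$ is unchanged when $z$ is multiplied by a positive number. The UCB and TS indices are positively homogeneous in the arm. Hence these algorithms are scale-free whenever their hyperparameters and tie-breaking rule are fixed before $\mathcal X_t$ is seen. This covers all fixed values and schedules, the Syndicated method of Ding et al., and CDT, with any search ranges and any uniform warm-up.

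**Theorem 5.1.** *For every $T\ge64$ there are a distribution $\mathcal D$ with $d=K=2$ and two parameters $\theta^\pm$ such that SPT has regret at most $C\log^2T$ at both, while every scale-free algorithm has regret at least $T^{1/3}/66$ at one of them.*

The next result shows that Theorem 4.2(ii) fails for the theoretical exploration rate, by almost the largest possible factor.

**Theorem 5.2.** *For every $\varepsilon>0$ there are a fixed arm set in $\mathbb R^2$ and a nonempty open set of parameters such that, at almost every $\theta$ in this set:*

- *SPT has regret $O(T^\varepsilon)$.*
- *UCB with rates chosen in any way from $[\beta,\bar\alpha_T]$, where $\bar\alpha_T=T^{o(1)}$, has regret at least $T^{1/2-o(1)}$ along the powers of two.*

## 6 Conclusion

A closed-form choice of the exploration rate makes UCB and TS competitive with every algorithm, at almost every parameter and for every distribution of arm sets. This justifies the view that the rate should depend on the instance and the round. Theorem 5.1 shows that it must also depend on the current arms.

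**Limitations and future works:** Our guarantees lose factors polynomial in $d$ and $\log T$, so they do not explain constant-factor gains at moderate horizons. The constants are not optimized, and we report no experiments. SPT needs a correctly specified model, and its optimality needs IID arm sets. The best factors in Theorem 4.2(i) and (ii) remain open.

## Appendix A: Useful Lemmas

**Lemma A.1.** *Always $\sum_{t\le T}w_t(x_t)^2\le\Gamma$. If $\|\theta\|\le1$, the event*

$$\Omega=\{\|\hat\theta_t-\theta\|_{V_t}\le\beta\text{ for all }t\le T\}$$

*has probability at least $1-1/T$.*

*Proof.* The first claim is the elliptical potential bound, which applies because $\lambda\ge1$ (Abbasi-Yadkori et al., 2011, Lemma 11).

Since $\Psi''\le1$, the noise $y_s-\mu(x_s^\top\theta)$ is conditionally $1$-sub-Gaussian. Let $Z_t=\sum_{s<t}(y_s-\mu(x_s^\top\theta))x_s$. Theorem 1 of the same paper gives, with probability at least $1-1/T$ and for all $t\le T$,

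$$\|Z_t\|_{V_t^{-1}}^2\le2\log T+\log\det(V_t/\lambda)\le\kappa^2\lambda.$$

Put $e=\hat\theta_t-\theta$. The equation for $\hat\theta_t$ reads

$$\kappa\lambda e+\sum_{s<t}\big(\tilde\mu(x_s^\top\hat\theta_t)-\tilde\mu(x_s^\top\theta)\big)x_s=Z_t-\kappa\lambda\theta.$$

Take the inner product with $e$. Since $\tilde\mu$ has slope at least $\kappa$, we get $\kappa\|e\|_{V_t}^2\le2\kappa\sqrt\lambda\,\|e\|_{V_t}$. ∎

**Lemma A.2.** *If $\|\theta\|\le1$ and $4\le r<\mathsf C_N(\theta)$, there is $v$ with*

$$F_{\theta,r}(v)+r/N<J_\theta(v)\le2,\qquad \|v\|^2\le4/(\sigma r).$$

*Proof.* The definition supplies $v$ satisfying the strict inequality. Projecting $v$ onto $\mathcal N^\perp$ changes neither side. Put $s^2=\mathbb E\max_x(x^\top v)^2\ge\sigma\|v\|^2$. We have $J_\theta(v)\le2s$. Since gaps are at most $2$, also $F_{\theta,r}(v)\ge rs^2-2$. Thus $rs^2-2<2s$. As $r\ge4$, this forces $s<1$ and then $rs^2<4$. ∎

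For an algorithm $\mathcal B$, define

$$g_n(\theta')=\sum_{t\le n}\mathbb E_t\,\Delta_{\theta'}(x_t),\qquad I_n(\theta,v)=\mathbb E_\theta\sum_{t\le n}(x_t^\top v)^2.$$

Here $\mathbb E_t$ averages only over $\mathcal X_t$ and the algorithm's randomization. The function $g_n$ is therefore determined by the history and does not otherwise depend on the true parameter. It is convex and nonnegative, and $\mathbb E_{\theta'}g_n(\theta')=R_n(\mathcal B,\theta')$. Identity (2) and the definition of $F$ give

$$g_n(\theta+v)+g_n(\theta-v)\ge nJ_\theta(v),\qquad rI_n(\theta,v)\le nF_{\theta,r}(v)+R_n(\mathcal B,\theta).\tag{3}$$

## Appendix B: Proof of Lemma 4.1

We drop the index $t$ and write $\hat\Delta=\Delta_{\hat\theta}$.

**UCB.** Let $\alpha=2\gamma w(x^\circ)$, and let $x$ be any maximizer of the UCB index. Then

$$x^\top\hat\theta+\gamma w(x)^2\ge x^\top\hat\theta+\alpha w(x)-\frac{\alpha^2}{4\gamma}\ge x^{\circ\top}\hat\theta+\alpha w(x^\circ)-\frac{\alpha^2}{4\gamma}=x^{\circ\top}\hat\theta+\gamma w(x^\circ)^2.$$

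This is (1) with $\zeta=1$.

**TS.** Let $\hat x$ be the arm pulled when $\alpha=0$, so $S(0)=\gamma w(\hat x)^2$. Put $Z=\sup_{x\ne0}|x^\top\xi|/w(x)$ over the current arms, and $k=\min\{d,4\log(2K)\}$.

We have $\mathbb EZ^2\le k$. The bound $d$ follows from Cauchy–Schwarz, and the other bound from Jensen's inequality and $\mathbb Ee^{Z^2/4}\le\sqrt2K$.

For the pulled arm $x$ and any arm $y$,

$$\gamma w(x)^2+\frac{\alpha^2Z^2}{4\gamma}-\hat\Delta(x)\ge\alpha x^\top\xi-\hat\Delta(x)\ge\alpha\hat x^\top\xi+\big(\alpha(y-\hat x)^\top\xi-\hat\Delta(y)\big)_+.$$

Take expectations, keeping the last term only on the event $(y-\hat x)^\top\xi>0$. This gives

$$S(\alpha)\ge\frac{\alpha w(y-\hat x)}{\sqrt{2\pi}}-\frac{\hat\Delta(y)}2-\frac{\alpha^2k}{4\gamma}.$$

At $\alpha(y)=\sqrt{2/\pi}\,\gamma w(y-\hat x)/k$, the right side equals

$$s(y)=\frac{\gamma w(y-\hat x)^2}{2\pi k}-\frac{\hat\Delta(y)}2.$$

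Let $y^\circ$ maximize $s$. Use the rate $\alpha(y^\circ)$ if $s(y^\circ)>S(0)$, and the rate $0$ otherwise. For every $y$, the resulting score is at least

$$\frac{S(0)+s(y)}2\ge\frac{\gamma\big(w(\hat x)^2+w(y-\hat x)^2\big)}{4\pi k}-\hat\Delta(y)\ge\frac{\gamma w(y)^2}{8\pi k}-\hat\Delta(y).\qquad∎$$

## Appendix C: Proof of Theorem 4.4

### C.1 Reduction to a single round

Call round $t$ *easy* if

$$\mathbb E_tU_t\le4\gamma_t\big(\mathbb E_tw_t(x_t)^2+\Gamma/T\big).$$

This property is $\mathcal F_t$-measurable. Since $\gamma_t\le G_{T+1}/(16\Gamma)$, Lemma A.1 gives

$$\mathbb E\sum_{t\text{ easy}}U_t\le\mathbb E\sum_{t\le T}4\gamma_t\big(w_t(x_t)^2+\Gamma/T\big)\le\tfrac12\mathbb EG_{T+1}.$$

Suppose that for some number $g\ge0$, every round with $G_t>g$ is easy on $\Omega$. The rounds that are not easy then contribute at most $g+1$ to $\sum_tU_t$ on $\Omega$, and at most $2T$ off $\Omega$. Hence $\mathbb EG_{T+1}\le g+4+\frac12\mathbb EG_{T+1}$. On $\Omega$ we also have $\Delta_\theta(x_t)\le U_t$. Therefore

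$$R_T(\mathrm{SPT},\theta)\le\mathbb EG_{T+1}+2\le2g+10.\tag{4}$$

It remains to show that $g=32L\,\mathsf C_{T/L}(\theta)$ has this property.

### C.2 Consequences of efficiency

Fix a history with $\|\hat\theta_t-\theta\|_{V_t}\le\beta$, and drop the index $t$ from $\hat\theta,V,w,\gamma$. For each arm set $\mathcal X$, with optimal arm $x^*$, define

$$\epsilon=\gamma\,\mathbb E[w(x_t)^2\mid\mathcal F_t,\mathcal X_t=\mathcal X],$$

$$D=\max_{\|v\|_V\le2\beta}\Delta_{\theta+v}(x^*)=\max_{x\in\mathcal X}\big[2\beta w(x-x^*)-\Delta_\theta(x)\big].$$

Let $\bar\epsilon$ and $\bar D$ be their averages over $\mathcal X\sim\mathcal D$. The right side of (1) is nonnegative, so (1) implies

$$\mathbb E[\Delta_{\hat\theta}(x_t)\mid\mathcal F_t,\mathcal X_t=\mathcal X]\le\epsilon,\qquad \frac{\gamma w(x)^2}\zeta\le\epsilon+\Delta_{\hat\theta}(x)\quad(x\in\mathcal X).\tag{5}$$

For $\|u\|_V\le\beta$, apply (2) at $\hat\theta$, first to $x_t$ and then to $x^*$:

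$$\Delta_{\hat\theta+u}(x_t)\le2\Delta_{\hat\theta}(x_t)+j_{\hat\theta}(u),\qquad j_{\hat\theta}(u)\le\Delta_{\hat\theta+u}(x^*)+\Delta_{\hat\theta-u}(x^*)\le2D.$$

Since $U_t\le\max_{\|u\|_V\le\beta}\Delta_{\hat\theta+u}(x_t)$, we obtain

$$\mathbb E_tU_t\le2\bar\epsilon+2\bar D.\tag{6}$$

Next put $e=\hat\theta-\theta$. The convex function $v\mapsto\Delta_{\theta+v}(x^*)$ vanishes at $0$ and is at most $D$ at $\pm2e$. It is thus at most $D/2$ at $\pm e$, and (2) gives $j_\theta(e)\le D$. By (2) again, $\Delta_{\hat\theta}(x)\le2\Delta_\theta(x)+D$. Substituting in (5) yields

$$\frac{\gamma w(x)^2}{2\zeta}-\Delta_\theta(x)\le\frac{\epsilon+D}2\qquad(x\in\mathcal X).\tag{7}$$

### C.3 A large price makes the round easy

Put $N=T/L$ and

$$r=\frac\gamma{18\zeta\omega\beta^2}=\frac{G_t}{32L},$$

and suppose $r>\mathsf C_N(\theta)$. We construct a random vector $v$, independent of $\mathcal X$, such that $\|v\|\le6\sqrt d$ and

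$$\mathbb E_vJ_\theta(v)\ge\bar D,\qquad \mathbb E_vF_{\theta,r}(v)\le\frac{\bar\epsilon+\bar D}2+\frac rT.\tag{8}$$

*Fixed arm set.* Take the vector $v$ that attains $D$. Then $\|v\|\le4$, and $j_\theta(v)\ge D$ by (2). Also $r(x^\top v)^2\le4r\beta^2w(x)^2\le\gamma w(x)^2/(2\zeta)$. Now (7) gives (8).

*Random arm sets.* Take $v=3\beta V^{-1/2}s$ with $s$ uniform on $\{-1,1\}^d$, so $\|v\|\le6\sqrt d$. If $x$ attains $D$, then (2) at $x^*$ gives

$$j_\theta(v)\ge|(x-x^*)^\top v|-\Delta_\theta(x).$$

Khintchine's inequality states that $\mathbb E|a^\top s|\ge\|a\|/\sqrt2$ (Szarek, 1976). Since $3/\sqrt2>2$, it follows that $\mathbb E_vj_\theta(v)\ge D$. This proves the first part of (8).

For the second part, fix $\mathcal X$ and consider the event that $(x^\top v)^2\le9\beta^2\omega\,w(x)^2$ for all $x\in\mathcal X$. It is certain if $\omega=d$. Otherwise Hoeffding's inequality bounds its failure probability by $2Ke^{-\omega/2}=1/(36dT)$. On the event, (7) bounds $\max_x[r(x^\top v)^2-\Delta_\theta(x)]$ by $(\epsilon+D)/2$. Off the event, this maximum is at most $36dr$. Averaging proves (8).

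Now average the inequality in Definition 4.3 over $v$. By (8) and $N\le T$,

$$\bar D\le\frac{\bar\epsilon+\bar D}2+\frac{2r}N,\qquad\text{so}\qquad \bar D\le\bar\epsilon+\frac{4r}N=\bar\epsilon+\frac{2\gamma\Gamma}T.$$

By (6) the round is easy. With (4), this proves the first bound.

### C.4 Adversarial arm sets

By Appendix B, the UCB arm maximizes $x^\top\hat\theta+\gamma w(x)^2$. Hence

$$U_t\le\max_x\big[\gamma w(x_t)^2-\gamma w(x)^2+\beta w(x)+\beta w(x_t)\big]\le2\gamma w(x_t)^2+\frac{\beta^2}{2\gamma}.$$

The round is therefore easy once $\gamma^2\ge\beta^2T/(8\Gamma)$, which holds if $G_t>6\beta\sqrt{\Gamma T}$. The proof of (4) did not use the IID assumption, so (4) gives the second bound. ∎

## Appendix D: Proof of Theorem 4.5

### D.1 Part (a)

Take $v$ from Lemma A.2 with $N=T$, and write $J=J_\theta(v)$. Let $n=\lceil r/(2J)\rceil$. Since $r/T<J\le2$ and $r\ge4$, we have $n\le T$ and $r/2\le nJ\le r$.

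If $R_n(\mathcal B,\theta)\ge r$, take $\theta'=\theta$. Otherwise (3) gives $I_n(\theta,v)\le2$. The chain rule and $\Psi''\le1$ then give

$$\mathrm{KL}(P^n_\theta\|P^n_{\theta\pm v})\le I_n(\theta,v)/2\le1.$$

By (3), for one choice $\theta'\in\{\theta+v,\theta-v\}$, the event $E=\{g_n(\theta')\ge r/4\}$ has $P^n_\theta(E)\ge1/2$. Data processing gives

$$1\ge P^n_\theta(E)\log\frac1{P^n_{\theta'}(E)}-\log2.$$

Thus $P^n_{\theta'}(E)\ge1/(4e^2)$, and $R_n(\mathcal B,\theta')\ge r/(16e^2)\ge r/120$. ∎

### D.2 Few parameters are lucky

Let $Q=N(\theta_0,\varrho^2I)$. Call $\theta$ in the unit ball *$\eta$-lucky at horizon $T$* if there are a power of two $n\le T$ and a vector $v$ with

$$\frac{\|v\|^2}{\varrho^2}+I_n(\theta,v)\le\eta^2,\qquad nJ_\theta(v)\ge20\big(1+R_n(\mathcal B,\theta)\big).$$

**Lemma D.1.** *The $\eta$-lucky parameters lie in a set of $Q$-measure at most $12\eta\sqrt d\,\log_2^2(12T)$.*

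*Proof.* Draw $\theta\sim Q$ and run $\mathcal B$. For powers of two $n\le T$ and $u\in[4,24T]$, put

$$W=\varrho^{-2}I+\sum_{t\le n}x_tx_t^\top,\qquad \mathcal K=\{\theta':g_n(\theta')\le u\}.$$

Let $E_{n,u}$ be the event that $\theta\in\mathcal K$ and that some $\theta'\notin\mathcal K$ has $\|\theta'-\theta\|_W\le2\eta$. There are at most $\log_2^2(12T)$ pairs $(n,u)$.

*Step 1: each lucky $\theta$ has $P_\theta(E_{n,u})\ge1/2$ for some pair.* Take $n$ and $v$ from the definition, and write $R_n=R_n(\mathcal B,\theta)\le2T$. Choose $u$ with $4(1+R_n)\le u<8(1+R_n)$. By Markov's inequality, each of the events $g_n(\theta)>u$ and $\|v\|_W>2\eta$ has probability at most $1/4$. By (3), one of the values $g_n(\theta\pm v)$ is always at least $10(1+R_n)>u$. This proves the claim.

*Step 2: $\Pr(E_{n,u})\le6\eta\sqrt d$.* Condition on the first $n$ rounds. This fixes $W$ and the closed convex set $\mathcal K$. The posterior density of $\theta$ is $e^{-\psi}$, where

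$$\varrho^{-2}I\preceq\nabla^2\psi(\theta)=\varrho^{-2}I+\sum_{t\le n}\mu'(x_t^\top\theta)x_tx_t^\top\preceq W.$$

Change coordinates so that $W=I$. On any line, the conditional density $p$ with mode $s_0$ then satisfies $p(s)\ge p(s_0)e^{-(s-s_0)^2/2}$. Integrating shows that $p\le1/\sqrt{2\pi}$.

Let $\xi\sim N(0,I)$ be independent of $\theta$. For fixed $\xi$, convexity shows that the set $\{\theta\in\mathcal K:\theta+2\eta\xi\notin\mathcal K\}$ meets each line parallel to $\xi$ in length at most $2\eta\|\xi\|$. Hence

$$\Pr(\theta\in\mathcal K,\ \theta+2\eta\xi\notin\mathcal K)\le\frac{2\eta\sqrt d}{\sqrt{2\pi}}.$$

On $E_{n,u}$, separate $\theta'$ from $\mathcal K$. This gives a unit vector $a$ with $a^\top z<a^\top\theta+2\eta$ for all $z\in\mathcal K$. So $\theta+2\eta\xi\notin\mathcal K$ whenever $a^\top\xi\ge1$, an event of probability greater than $0.15$. Dividing the last display by $0.15$ proves the claim.

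By Step 1, the lucky parameters lie in the set $\{\theta:\sum_{n,u}P_\theta(E_{n,u})\ge1/2\}$. Markov's inequality and Step 2 bound its measure as stated. ∎

### D.3 Part (b)

The bound exceeds $1$ if $M<40$, so assume $M\ge40$. Let $\theta$ satisfy the inequality in (b), and put

$$r=M\Big(R_T(\mathcal B,\theta)+\frac1{\sigma\varrho^2}\Big)\ge M.$$

Take $v$ from Lemma A.2 with $N=T$, and write $J=J_\theta(v)$. Let $n$ be the least power of two with $nJ\ge20r/M$. Since $J\le2$, we have $n\ge2$ and so $nJ<40r/M$. Since $J>r/T$, we have $n\le T$. By (3),

$$\frac{\|v\|^2}{\varrho^2}+I_n(\theta,v)\le\frac4M+\frac{40}M+\frac1M=\frac{45}M.$$

Also $nJ\ge20r/M\ge20(1+R_n(\mathcal B,\theta))$. Thus $\theta$ is $\sqrt{45/M}$-lucky. Lemma D.1 and $12\sqrt{45}<81$ finish the proof. ∎

## Appendix E: Proofs of Theorem 4.2 and Proposition 4.6

### E.1 Theorem 4.2

Theorem 4.4 gives $R_T(\mathrm{SPT},\theta)\le64L\,\mathsf C_T(\theta)+10$.

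(i) Apply Theorem 4.5(b) with $M=81^2d\log_2^4(12T)/\delta^2$.

(ii) Apply Theorem 4.5(b) with the measure $N(0,I)$, horizon $2^k$ and $M=k^7$. The exceptional sets have measure $O(\sqrt d\,k^{-3/2})$, which is summable. By the Borel–Cantelli lemma, almost every $\theta$ in the unit ball satisfies

$$\mathsf C_{2^k}(\theta)\le k^7\big(R_{2^k}(\mathcal B,\theta)+1/\sigma\big)$$

for all large $k$. If $2^k\le T<2^{k+1}$, then $T/L\le2^k$ and $R_{2^k}(\mathcal B,\theta)\le R_T(\mathcal B,\theta)$. Now apply Theorem 4.4, noting that $L=O(\log^2T)$ because $\omega\le d$. If $\mathcal B$ depends on the horizon, the same argument applies at $T=2^k$.

(iii) If $\mathsf C_T(\theta)\le4/(\sigma\varrho^2)$, we are done. Otherwise apply Theorem 4.5(a) with $r\in[4/(\sigma\varrho^2),\mathsf C_T(\theta))$. Every algorithm then has regret at least $r/120$ at some parameter within distance $\varrho$ of $\theta$. Let $r\uparrow\mathsf C_T(\theta)$. ∎

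### E.2 Proposition 4.6

Fix $\mathcal X$ and $v$, and put $f=\max_x[r(x^\top v)^2-\Delta_\theta(x)]\ge0$. By (2) at $x^*$,

$$j_\theta(v)\le2\max_x\big[|(x-x^*)^\top v|-\Delta_\theta(x)\big].$$

Suppose this maximum is positive and is attained at $x$. Put $s=|(x-x^*)^\top v|$, so that $s>\Delta_\theta(x)\ge\mathrm{gap}(\mathcal X)$. Averaging the values at $x$ and $x^*$ in the definition of $f$ gives $f\ge rs^2/4-\Delta_\theta(x)/2$. Therefore $j_\theta(v)-f\le2s-rs^2/4$. This is at most $4/r$, and it is positive only if $s<8/r$. Hence

$$J_\theta(v)-F_{\theta,r}(v)\le\frac4r\Pr\big(\mathrm{gap}(\mathcal X)<8/r\big).$$

The right side is at most $r/N$ for the values of $r$ in the first three rows.

For the last two rows, let $4\le r<\mathsf C_N(\theta)$ and take $v$ from Lemma A.2. In the fourth row, $r/N<m(4/(\sigma r))^{q/2}$, which gives the bound. In the fifth row, $x^*$ stays optimal for $\theta\pm v$ when $\|v\|\le c$, and then $J_\theta(v)=0$. So $c^2<\|v\|^2\le4/(\sigma r)$. ∎

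## Appendix F: Proofs for Section 5

We use the following formula. For the arm set $\{0,z\}$, or the segment joining these two points,

$$j_\theta(v)=\big(|z^\top v|-|z^\top\theta|\big)_+.\tag{9}$$

### F.1 Theorem 5.1

Let $\tau=T^{-1/3}\le1/4$, $b=(-1/2,\,1/100)$ and $\theta^\pm=(1/2,\pm1/2)$. The arm set is $\{0,z\}$, with $z$ drawn as follows.

| $z$ | $e_1$ | $\tau^2e_2$ | $\tau b$ | $b$ |
|---|---|---|---|---|
| Probability | $1/3-\tau^2$ | $1/3$ | $1/3$ | $\tau^2$ |

Note that $b^\top\theta^\pm\in[-0.255,-0.245]$. The rare arm $b$ is informative. Its frequent copy $\tau b$ gives much less information per unit of regret.

**Upper bound.** Take $r=1.5\cdot10^6$, $\theta\in\{\theta^+,\theta^-\}$ and $\|v\|\le6\sqrt2<9$. By (9), $J_\theta(v)\le9$.

If $|v_1|\ge1/200$, the arm $e_1$ alone gives $F_{\theta,r}(v)\ge r/160000\ge9$.

If $|v_1|<1/200$, then $|b^\top v|<0.1$, so only $z=\tau^2e_2$ contributes to $J_\theta(v)$. Thus $J_\theta(v)\le3\tau^2$, and $J_\theta(v)=0$ unless $|v_2|>1/2$. When $|v_2|>1/2$ we have $|b^\top v|\ge1/400$, and so

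$$F_{\theta,r}(v)\ge\tau^2(r/160000-1)\ge3\tau^2.$$

In all cases $J_\theta(v)\le F_{\theta,r}(v)$. Hence $\mathsf C_N(\theta^\pm)\le r$ for every $N$, and Theorem 4.4 gives regret at most $C\log^2T$.

**Lower bound.** Given $\mathcal F_t$, a scale-free algorithm accepts $b$ and $\tau b$ with the same probability $p_t$. Let $H=\mathbb E_{\theta^+}\sum_tp_t$. The rounds offering $\tau b$ give $R_T(\mathcal B,\theta^+)\ge H\tau/13$, which suffices if $H\ge\tau^{-2}$.

Otherwise, since $\theta^+-\theta^-=e_2$,

$$\mathrm{KL}(P^T_{\theta^+}\|P^T_{\theta^-})=\tfrac12I_T(\theta^+,e_2)\le\tfrac12(H\tau^2+T\tau^4)\le1.$$

The sets $\{0,\tau^2e_2\}$ ensure that $g_T(\theta^+)+g_T(\theta^-)\ge T\tau^2/6$ on every history. The Bretagnolle–Huber inequality $\int\min\{dP,dP'\}\ge\frac12e^{-\mathrm{KL}(P\|P')}$ now gives

$$R_T(\mathcal B,\theta^+)+R_T(\mathcal B,\theta^-)\ge\frac{T^{1/3}}{12e}.$$

One of the two terms is at least $T^{1/3}/66$. ∎

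### F.2 Theorem 5.2

**The instance.** Choose $q\ge2$ with $2/(q+2)<\varepsilon$. A dyadic rational $a\in(0,1)$ has *level* $k$ if it is an odd multiple of $2^{-k}$. Give it weight $m_a=2^{-qk}$, so that $\sum_am_a\le1/2$. Let

$$\mathcal X=\Big\{\sum_ac_am_a(-a,1):\ c_a\in[0,1]\Big\},$$

a compact subset of the unit ball. Consider $\theta=\theta_1(1,s)$ with $\theta_1\in(1/4,1/2)$ and $s\in(0,1)$. For non-dyadic $s$, the optimal arm has coefficients $c_a^*=\mathbf 1\{a<s\}$. Support functions add over Minkowski sums, so direct calculation and (9) give

$$\Delta_\theta(x)=\theta_1\sum_a|c_a-c_a^*|\,m_a|s-a|,\qquad J_\theta(v)=\sum_am_a\big(|v_2-av_1|-\theta_1|s-a|\big)_+.\tag{10}$$

Let $\nu(u)=\sum_{|a-s|\le u}m_a$. We claim that for almost every $s$, as $u\to0$,

$$(u/2)^q\le\nu(u)\le u^{q-o(1)}.\tag{11}$$

For the lower bound, the interval $[s-u,s+u]$ contains a multiple of $2^{-k}$ with $u/2<2^{-k}\le u$.

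For the upper bound, the Borel–Cantelli lemma gives, for almost every $s$, a constant $c>0$ such that $|s-a|\ge c2^{-k}/k^2$ for all $k$ and all $a$ of level $k$. Only levels $k\ge k_0$ then contribute to $\nu(u)$, where $2^{-k_0}\le u^{1-o(1)}$. Level $k$ contributes at most $(1+2^ku)2^{-qk}$. Summing over $k$ proves (11).

Fix such an $s$. Constants below may depend on $\theta$.

**SPT.** By (10), $J_\theta(v)\le2\|v\|\,\nu(8\|v\|)$. By (11) and $\nu\le1/2$, there is $m<\infty$ with $J_\theta(v)\le m\|v\|^q$ for all $v$. Proposition 4.6 and Theorem 4.4 give regret $\tilde O(T^{2/(q+2)})=O(T^\varepsilon)$.

**UCB.** On $\Omega$, optimism gives $\Delta_\theta(x_t)\le2\bar\alpha_Tw_t(x_t)$. Hence

$$\mathbb E\sum_t\Delta_\theta(x_t)^2\le4\bar\alpha_T^2\Gamma+4=T^{o(1)}.$$

Splitting the coefficients at $|a-s|=u$ and using (10), every arm satisfies

$$\|x-x^*\|\le\sqrt2\,\big(\nu(u)+4\Delta_\theta(x)/u\big).$$

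Take $u=T^{-1/(2q+2)}$, so that $Tu^{2q}=u^{-2}$. Then

$$\mathbb E\sum_t\|x_t-x^*\|^2\le u^{-2}T^{o(1)}.$$

Let $\bar a<s$ be the mean of the dyadic rationals below $s$, weighted by $m_a$. Fix $0<\iota<1/(2q+4)$ and put $v=uT^{-\iota}(1,\bar a)$. Since $x^{*\top}v=0$,

$$\|v\|^2+I_T(\theta,v)\le T^{-2\iota+o(1)}.$$

In (10), each $a$ with $|a-s|\le v_1(s-\bar a)/2$ contributes at least $m_av_1(s-\bar a)/4$ to $J_\theta(v)$. By (11), for some $c'>0$,

$$TJ_\theta(v)\ge c'\,Tv_1^{q+1}=c'\,T^{1/2-(q+1)\iota}.$$

Suppose the regret is at most $T^{1/2-(q+2)\iota}$ for infinitely many powers of two $T$. Then $\theta$ is $T^{-\iota/2}$-lucky at infinitely many of them, with $n=T$ and $Q=N(0,I)$. The bounds of Lemma D.1 are summable over powers of two, so such parameters form a null set. Letting $\iota\to0$ along a sequence completes the proof. ∎
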